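\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\at}{\alpha^{\theta}}
\newcommand{\ap}{\alpha^{\psi}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\teps}{\tilde{\varepsilon}}

\title{A Short Proof of the Truncation Error Bound for Enriched Dirichlet Process Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enriched Dirichlet process mixture (EDPM) models can be fit by blocked Gibbs sampling once both levels of their stick-breaking prior are truncated. Burns and Daniels justified the truncation with an $\mathcal{L}_1$ error bound for the marginal density of the data. We prove their inequality in a few lines, with the constant 4 reduced to 2. The mixture components that the two models share give a function lying below both marginal densities, and integrating this function gives the bound. No latent variables or distances between priors are needed. The same idea covers cluster-specific concentration parameters and the posterior of the classification variables. We also give two-sided error bounds for the exponential approximation in their theorem, and show that this approximation can fall below the true error.

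\medskip
\noindent Keywords: Bayesian nonparametrics, stick-breaking, truncation error
\end{abstract}

\section{Introduction}

The enriched Dirichlet process mixture (EDPM) of Wade et al.\ \cite{wade14} is a Bayesian nonparametric model for a response $Y$ and predictors $X$. It nests clusters for $X$ inside clusters for the regression of $Y$ on $X$, which keeps a long vector of predictors from dominating the partition. Burns and Daniels \cite{bd} introduced a finite truncation of its prior, and their main theorem bounds the resulting change in the marginal density of the data. In this paper we give a simpler proof of that theorem.

\subsection{Dirichlet Process Truncation Bounds}

Ishwaran and James \cite{ij01,ij02} bound the error of truncating Sethuraman's \cite{seth} representation of the Dirichlet process (DP). Their argument has two stages. The first bounds the distance between the marginal densities by the total variation distance between the joint laws of the latent parameters. The second introduces classification variables and compares those laws on the event that no observation reaches the truncation level. Burns and Daniels \cite{bd} follow this route, as do Bhadra and Daniels \cite{bhadra}, who let the inner truncation value vary by cluster.

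For related nested priors, Denti et al.\ \cite{denti} and Ohnishi et al.\ \cite{ohnishi} first control the total variation distance between a random measure and its truncation, and then pass to the law of the data. Campbell et al.\ \cite{campbell} give a general bound in terms of the probability that a latent draw falls outside the support of the truncation, and with it gain a factor of two. For the DP, Dong \cite[Proposition 2]{dong} starts from the Ishwaran--James inequality, obtains a closed form by Bernoulli's inequality, and observes that the customary exponential approximation can be far smaller than the bound it approximates.

Our proof works directly with the marginal densities. It uses the fact that two probability densities lying above a function of integral $s$ are within $2(1-s)$ in $\mathcal{L}_1$. This fact is classical: it is the analytic form of the coupling inequality and the idea behind Doeblin's minorization argument \cite{lindvall}. The simplification comes from writing down such a function for the data themselves, which replaces both stages above.

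\subsection{Enriched Dirichlet Process}

In an EDPM, the observations $z_i=(y_i,x_i)$, $i=1,\ldots,n$, are independent given $P$, with density
\[
\int f_y(y|x,\theta)f_x(x|\psi)\,dP(\theta,\psi),
\]
where $f_y$ and $f_x$ are arbitrary jointly measurable families of probability densities. As in \cite{bd}, we specify the enriched Dirichlet process (EDP) prior on $P$ by the square-breaking construction of Wade et al.\ \cite{wade11}:
\[
P_\infty=\sum_{k,j\ge1}\pi_k^\theta\pi_{j|k}^\psi\,\delta_{\theta_k^*,\psi_{j|k}^*},\qquad
\pi_k^\theta=V_k^\theta\prod_{l<k}(1-V_l^\theta),\qquad
\pi_{j|k}^\psi=V_{j|k}^\psi\prod_{l<j}(1-V_{l|k}^\psi).
\]
The variables $V_k^\theta\sim Beta(1,\at)$ and $\theta_k^*\sim P_{0\theta}$ are all independent. Given these, the variables $V_{j|k}^\psi\sim Beta(1,\alpha^{\psi|\theta}(\theta_k^*))$ and $\psi_{j|k}^*\sim P_{0\psi|\theta}(\cdot|\theta_k^*)$ are all independent. Unless we say otherwise, $\alpha^{\psi|\theta}$ is a constant $\ap$, as it is in \cite[Theorem 1]{bd}.

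Section 2 defines the truncation and states the error bounds. Section 3, on which those bounds do not depend, compares the exponential approximation with the true error. Section 4 concludes, and Appendix A contains the proofs.

\section{EDP Truncation Error Bounds}

Fix integers $n,N,M\ge1$. The truncated prior is obtained by resetting $V_N^\theta$ and every $V_{M|k}^\psi$ to 1 and leaving all other variables as they are. Call the resulting weights $p_k^\theta$ and $p_{j|k}^\psi$. They vanish for $k>N$ and $j>M$, respectively, and
\begin{equation}\label{same}
p_k^\theta p_{j|k}^\psi=\pi_k^\theta\pi_{j|k}^\psi\qquad\text{for } k<N,\ j<M.
\end{equation}
With $f_{kj}(z)=f_y(y|x,\theta_k^*)f_x(x|\psi_{j|k}^*)$, the two marginal densities of $\bz=(z_1,\ldots,z_n)$ are
\begin{equation}\label{marg}
m_{NM}(\bz)=E\prod_{i=1}^n\sum_{k,j}p_k^\theta p_{j|k}^\psi f_{kj}(z_i),\qquad
m_\infty(\bz)=E\prod_{i=1}^n\sum_{k,j}\pi_k^\theta\pi_{j|k}^\psi f_{kj}(z_i).
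\end{equation}
Write $\Delta$ for the truncation error and $S$ for the total weight of the components in (\ref{same}):
\[
\Delta=\int|m_{NM}(\bz)-m_\infty(\bz)|\,d\bz,\qquad
S=\sum_{k=1}^{N-1}p_k^\theta\sum_{j=1}^{M-1}p_{j|k}^\psi .
\]
In this notation, Theorem 1 of \cite{bd} reads
\begin{equation}\label{bd}
\Delta\le4\,[1-E(S^n)]\approx4n\teps,
\end{equation}
where
\[
\teps=\tilde a+\tilde b(1-\tilde a),\qquad \tilde a=e^{-(N-1)/\at},\qquad \tilde b=e^{-(M-1)/\ap}.
\]
The error in the approximation is not quantified there. To quantify it, define for $r=1,2$
\[
a_r=\left(\frac{\at}{\at+r}\right)^{N-1},\qquad
b_r=\left(\frac{\ap}{\ap+r}\right)^{M-1},\qquad
\eps=a_1+b_1(1-a_1).
\]

\begin{theorem}\label{main}
The truncation error satisfies
\begin{equation}\label{bound}
\Delta\le2\,[1-E(S^n)]\le2n\eps .
\end{equation}
Moreover,
\begin{equation}\label{approx}
1-n\eta\le\frac{1-E(S^n)}{n\eps}\le1
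\qquad\text{and}\qquad
1\le\frac{\eps}{\teps}\le e^{\gamma},
\end{equation}
where
\[
\eta=e^{-(N-1)/(\at+2)}+e^{-(M-1)/(\ap+2)},\qquad
\gamma=\max\left\{\frac{N-1}{2(\at)^2},\frac{M-1}{2(\ap)^2}\right\}.
\]
\end{theorem}

Display (\ref{bound}) gives the inequality in (\ref{bd}) with half the constant. Display (\ref{approx}) gives the approximation: the ratio of its two sides lies between $1-n\eta$ and $e^\gamma$. For fixed $n$, this ratio tends to 1 when the concentration parameters grow with $\at\ll N\ll(\at)^2$ and $\ap\ll M\ll(\ap)^2$.

Some restriction of this kind is necessary. If $n$, $\at$ and $\ap$ are fixed and $N,M\to\infty$, then $1-E(S^n)\sim n\eps$ by (\ref{approx}), while $\teps/\eps\le\tilde a/a_1+\tilde b/b_1\to0$ because $e^{1/\alpha}>1+1/\alpha$. In that limit the approximation in (\ref{bd}) holds with $\eps$ and fails with $\teps$.

The first inequality in (\ref{bound}) uses nothing about the distribution of the weights beyond (\ref{same}). It therefore extends to the settings of \cite[Corollary 1]{bd} and \cite{bhadra}.

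\begin{corollary}\label{vary}
Let the $k$th $\theta$-cluster have its own truncation value $M_k$ and its own concentration parameter $\alpha_k$, which is either a fixed number or $\alpha^{\psi|\theta}(\theta_k^*)$. With $M_k$ in place of $M$ in the definition of $S$,
\[
\Delta\le2\,[1-E(S^n)]\le
2n\left[a_1+\sum_{k=1}^{N-1}E(p_k^\theta)\,E\left\{\left(\frac{\alpha_k}{\alpha_k+1}\right)^{M_k-1}\right\}\right].
\]
If every $M_k$ equals $M$ and every $\alpha_k$ is at most a constant $\alpha_{\max}$, the right side is at most $2n\eps$ evaluated at $\ap=\alpha_{\max}$.
\end{corollary}

Next let $c=((K_1,J_1),\ldots,(K_n,J_n))$ be the classification variables, so that observation $i$ is drawn from $f_{K_iJ_i}$. Denote their posteriors in the two models by $\Pi_{NM}(c|\bz)$ and $\Pi_\infty(c|\bz)$. Where a marginal density vanishes, its posterior may be taken to be any fixed distribution.

\begin{corollary}\label{post}
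In the setting of Theorem \ref{main} or of Corollary \ref{vary},
\[
\int\sum_c\left|\Pi_{NM}(c|\bz)-\Pi_\infty(c|\bz)\right|m_\infty(\bz)\,d\bz\le4\,[1-E(S^n)].
\]
\end{corollary}

This gives the explicit bound $4n\eps$ in place of the $O(n\teps)$ of \cite[Corollaries 2 and 3]{bd}. The change of rate is again necessary for fixed concentration parameters. The left side is at least the untruncated prior probability that $K_1>N$, which is $\{\at/(\at+1)\}^N$.

\section{Accuracy of the Exponential Approximation}

Truncation values are chosen in \cite{bd} by treating $4n\teps$ as a bound on $\Delta$ itself. This could be valid even where the approximation in (\ref{bd}) fails, since the inequality there need not be tight. The following result addresses this reading of the theorem.

\begin{proposition}\label{second}
In the setting of Theorem \ref{main}, $\Delta\le n(n-1)(a_2+b_2)$. If $n\ge2$, $P_{0\theta}$ is standard normal, and $f_y(\cdot|x,\theta)$ is normal with mean $\theta$ and variance 1, then also
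\[
\Delta\ge\frac{\at}{3(\at+1)}\,a_2 .
\]
\end{proposition}

Suppose first that $\at,\ap\ge0.8$ and $n$ are fixed. Since $1+2t>e^t$ for $0<t\le1.25$, we have $a_2/\tilde a\to0$ and $b_2/\tilde b\to0$ as $N,M\to\infty$. Thus $\Delta\le4n\teps$ does hold for all sufficiently large $N$ and $M$.

Now take the normal model of Proposition \ref{second} with $\at=\ap=0.5$, $n=2$ and $M=N$. Here $\Delta\ge5^{-(N-1)}/9$ and $4n\teps\le16e^{-2(N-1)}$, so
\[
\frac{\Delta}{4n\teps}\ge\frac{(e^2/5)^{N-1}}{144}.
\]
This exceeds 1 for $N\ge14$ and tends to infinity. Hence no constant multiple of $n\teps$ bounds $\Delta$ in general. In particular, the exponential bound displayed in \cite[Theorem 4.2]{bhadra} must also be read as an approximation. Table \ref{tab} compares the three expressions in examples taken from \cite{bd}.

\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\toprule
$\at$ & $\ap$ & $N$ & $M$ & $4n\teps$ & $2n\eps$ & $n(n-1)(a_2+b_2)$\\
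\midrule
0.5 & 0.5 & 10 & 10 & $2.4\times10^{-5}$ & $4.1\times10^{-2}$ & $4.1\times10^{-2}$\\
0.5 & 3 & 10 & 50 & $7.7\times10^{-5}$ & $2.1\times10^{-2}$ & $2.0\times10^{-2}$\\
3 & 3 & 50 & 50 & $1.3\times10^{-4}$ & $6.0\times10^{-4}$ & $1.1\times10^{-6}$\\
\bottomrule
\end{tabular}
\caption{The exponential approximation and the two proved upper bounds on $\Delta$, for $n=200$.}
\label{tab}
\end{table}

\section{Discussion}

We have derived the EDPM truncation bound by dropping nonnegative terms from the two marginal densities and integrating what remains. The constant 2 and the closed form have precedents for other priors \cite{campbell,denti,dong}; our contribution is the shorter route to them. The argument applies to any two random mixtures that share components of total weight $S$, so further levels of nesting or other stick-breaking distributions change only the calculation of $E(S)$.

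For choosing $N$ and $M$, the smaller of $2n\eps$ and $n(n-1)(a_2+b_2)$ is a guaranteed bound and is as easy to compute as $4n\teps$. Like the bounds in \cite{bd}, these integrate over data sets. They do not control the posterior error at a particular observed sample.

\section*{Appendix A. Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The bound.} Keep only the shared components in (\ref{marg}):
\[
h(\bz)=E\prod_{i=1}^n\ \sum_{k<N,\;j<M}p_k^\theta p_{j|k}^\psi f_{kj}(z_i).
\]
All terms are nonnegative, so (\ref{same}) gives $h\le m_{NM}$ and $h\le m_\infty$. Each $f_{kj}$ integrates to 1, so $\int h=E(S^n)$ by Tonelli's theorem. Therefore
\[
\Delta\le\int(m_{NM}-h)+\int(m_\infty-h)=2\,[1-E(S^n)].
\]

\emph{The closed form.} If $V\sim Beta(1,\alpha)$, then $E\{(1-V)^r\}=\alpha/(\alpha+r)$. Hence $p_N^\theta=\prod_{l<N}(1-V_l^\theta)$ has $r$th moment $a_r$, and likewise $p_{M|k}^\psi$ has $r$th moment $b_r$. The weights at each level sum to 1 and the two levels are independent, so $E(S)=(1-a_1)(1-b_1)=1-\eps$. Bernoulli's inequality $1-S^n\le n(1-S)$ now gives $1-E(S^n)\le n\eps$, which completes (\ref{bound}).

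\emph{The approximation.} Put $R=1-S=p_N^\theta+\sum_{k<N}p_k^\theta p_{M|k}^\psi$. By the Cauchy--Schwarz inequality,
\[
E(R^2)\le2E\Big\{(p_N^\theta)^2+\sum_{k<N}p_k^\theta(p_{M|k}^\psi)^2\Big\}\le2(a_2+b_2)\le2\eps\eta .
\]
The last step uses $a_2=a_1\{1-1/(\at+2)\}^{N-1}$, its analogue for $b_2$, and $a_1,b_1\le\eps$. Taking expectations in $1-(1-R)^n\ge nR-\binom n2R^2$ gives $1-E(S^n)\ge n\eps(1-n\eta)$.

Finally, $t-t^2/2\le\log(1+t)\le t$ at $t=1/\at$ and $t=1/\ap$ gives $\tilde a\le a_1\le e^\gamma\tilde a$ and $\tilde b\le b_1\le e^\gamma\tilde b$. Thus
\[
\teps=1-(1-\tilde a)(1-\tilde b)\le\eps\le a_1+b_1(1-\tilde a)\le e^\gamma\teps. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{vary}]
For the first inequality, sum over $j<M_k$ in the definition of $h$. For the second, take expectations in $1-S^n\le n\,(p_N^\theta+\sum_{k<N}p_k^\theta p_{M_k|k}^\psi)$. The weights at the two levels are still independent, and $E(p_{M_k|k}^\psi|\theta_k^*)=\{\alpha_k/(\alpha_k+1)\}^{M_k-1}$. The last claim holds because this expression is nondecreasing in $\alpha_k$ and $\sum_{k<N}E(p_k^\theta)=1-a_1$.
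\end{proof}

\begin{proof}[Proof of Corollary \ref{post}]
The joint density of $(c,\bz)$ in the truncated model is
\[
q_{NM}(c,\bz)=E\prod_{i=1}^np_{K_i}^\theta p_{J_i|K_i}^\psi f_{K_iJ_i}(z_i),
\]
and $q_\infty$ is the same with $\pi$ in place of $p$. These densities agree on the set where $K_i<N$ and $J_i<M$ (or $J_i<M_{K_i}$) for every $i$, and that set has mass $E(S^n)$. Hence $\sum_c\int|q_{NM}-q_\infty|\le2[1-E(S^n)]$. Now take absolute values in the identity
\[
(\Pi_{NM}-\Pi_\infty)\,m_\infty=(q_{NM}-q_\infty)+\Pi_{NM}\,(m_\infty-m_{NM}),
\]
sum over $c$, and integrate. The second term contributes $\Delta\le2[1-E(S^n)]$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{second}]
We write the marginal densities as mixtures over partitions, as Lo \cite{lo} does for the DP. Because $\ap$ is constant, the weights are independent of the atoms. In both models the density of $\bz$ given $c$ is therefore $m(\bz|c)=E\prod_if_{K_iJ_i}(z_i)$, where the expectation is over the atoms. Their law is invariant under permuting $k$, and under permuting $j$ within each $k$. So $m(\cdot|c)$ depends only on the ties in $c$, that is, on which pairs of observations share $K$ and which share $(K,J)$.

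Given the weights, draw $c$ from the untruncated model. If $K_i<N$, set $(K_i',J_i')=(K_i,\min\{J_i,M\})$. Otherwise set $K_i'=N$ and draw $J_i'$ independently with probabilities $p_{j|N}^\psi$. Then $c'$ has the law of the classification variables in the truncated model. The ties between observations $i\ne l$ can change only if $K_i,K_l\ge N$, or if $K_i=K_l<N$ and $J_i,J_l\ge M$. This event has probability
\[
E\Big\{(p_N^\theta)^2+\sum_{k<N}(p_k^\theta p_{M|k}^\psi)^2\Big\}\le a_2+b_2 .
\]
A union bound over pairs gives $\Delta\le E\int|m(\bz|c')-m(\bz|c)|\,d\bz\le2\binom n2(a_2+b_2)$.

For the lower bound we compare the probabilities of a single tie, a device used in \cite{nguyen} for the symmetric Dirichlet approximation. Since
\[
E\{(\pi_k^\theta)^2\}=\frac{2}{(\at+1)(\at+2)}\left(\frac{\at}{\at+2}\right)^{k-1},
\]
truncation raises $\Pr(K_1=K_2)$ by
\[
d=a_2-\sum_{k\ge N}E\{(\pi_k^\theta)^2\}=\frac{\at}{\at+1}\,a_2 .
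\]
Given $c$, the pair $(Y_1,Y_2)$ is centered bivariate normal, with correlation $\rho=1/2$ if $K_1=K_2$ and $\rho=0$ otherwise. The probability that $Y_1Y_2>0$ is $1/2+\arcsin(\rho)/\pi$, which equals $2/3$ and $1/2$ in the two cases. The two marginal laws thus differ by $d/6$ on this event, and $\Delta\ge d/3$.
\end{proof}

\end{document}
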